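\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Concavity of the probability of correct decoding]{Concavity of the probability of correct decoding for lattice codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability $p$ of correct decoding for a lattice in $\R^n$, that is the measure of its Voronoi cell, as a function of the Gram matrix. For Gaussian noise, and for every noise with a radial log-concave density, we prove that $p^{2/n}$ is concave. The exponent is sharp, and the limit of strong noise is Minkowski's determinant inequality. It follows that, for every radially non-increasing noise density, a lattice with an irreducible symmetry group is optimal among its linear images of the same energy. The same statement is known to fail for simplices and cross-polytopes. We also prove it for finite cubic grids and give a Hadamard-type inequality for Voronoi cells, extending a planar theorem of Balitskiy, Karasev, and Tsigler to all dimensions.
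\end{abstract}

\maketitle

\section{Introduction}

Suppose that a point of a finite code $C\subset\R^n$, $n\ge 2$, is sent through a channel whose additive noise has distribution $\mu$ with density $\rho(|x|)$. When $\rho$ is non-increasing, the best decoder picks the nearest point of $C$. For equally likely messages it succeeds with probability $P(C)/|C|$, where
\[
P(C)=\int_{\R^n}\max_{v\in C}\rho(|x-v|)\;dx .
\]
If $C$ is the part of a full-rank lattice $\Lambda=B\Z^n$ in a large ball, this probability approaches
\[
p(\Lambda)=\mu(V(\Lambda)),\qquad
V(\Lambda)=\left\{x:\langle x,v\rangle\le |v|^2/2\ \text{ for all } v\in\Lambda\right\}.
\]
Rotations of $\Lambda$ do not change this value, so it is a function of the Gram matrix $G=B^TB$, and we also write it as $p(G)$.

The energy of $C$ is $\sum_{v\in C}|v|^2$. If the matrix $\sum_{v\in C}vv^T$ is scalar, a linear map $T$ multiplies the energy by $\tr(T^TT)/n$. Accordingly, we say that $T\Lambda$ has \emph{the same energy} as $\Lambda$ when $\tr (T^TT)=n$.

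One might expect a highly symmetric code to be optimal among its linear images of the same energy. For the regular simplex in Gaussian noise this was the strong simplex conjecture, which Steiner~\cite{steiner} disproved. (The weak version, in which all vectors have equal lengths, was recently established by Mulgund~\cite{mulgund}.) Balitskiy, Karasev, and Tsigler~\cite{bkt} examined the linear images of the cross-polytope, that is the antipodal codes. Here the symmetry breaks again, in their computations already for three pairs of vectors. For two pairs, however, they proved that the square is optimal at every energy~\cite[Theorem~4.1]{bkt}. Their proof translates the Voronoi regions of a rhombus to the origin and reduces the problem to maximizing the measure of a certain hexagon.

That hexagon is the Voronoi cell of the lattice generated by the sides of the rhombus. This suggests that the planar theorem is really a statement about lattices, and raises the question: \emph{can the symmetry ever break for a lattice?} It cannot, and the reason is the following.

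\begin{theorem}
\label{theorem:main}
Let $\mu$ be a probability measure on $\R^n$ with a radial log-concave density. Then the function
\[
G\mapsto p(G)^{2/n}
\]
is concave on the cone of positive definite matrices, and no larger exponent has this property. If the density is everywhere positive, then $\log p$ is strictly concave. If $\mu$ is Gaussian, then $\Phi^{-1}(p)$ is concave, where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{remark}
As $t\to 0$ we have $t^{-1}p(tG)^{2/n}\to\rho(0)^{2/n}(\det G)^{1/n}$. So the theorem extends Minkowski's determinant inequality from the volume of the Voronoi cell to its measure.
\end{remark}

Along a ray $\{tG\}$ the cells are homothetic and only the signal-to-noise ratio varies. Convexity of error rates in this parameter was studied by Loyka, Kostina, and Gagnon~\cite{lkg}, who proved it for all codes in dimension at most two. In other directions the facets of the cell turn, appear, and disappear, so the Brunn--Minkowski theory does not apply directly, and we know of no earlier concavity result. The first derivative of the Gaussian measure of the cell was found by Regev and Stephens-Davidowitz~\cite{rsd}, who used it to prove lower bounds. The standard upper bound replaces the cell by a ball of the same volume; see~\cite{pck,ordentlich} for this bound and for related estimates. For Gaussian noise $P$ is a form of the Wills functional, whose behavior under contractions, dilations, and sums was studied by Mourtada~\cite{mourtada}.

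In Section~\ref{section:walls} we compare the cell of a deformed lattice with a polytope whose facets have not turned. This works for every radial measure and gives a Hadamard-type inequality, Corollary~\ref{corollary:hadamard}. Section~\ref{section:concavity} contains the proof of Theorem~\ref{theorem:main}. In Section~\ref{section:lattices} we answer the question above for radially non-increasing densities (Theorem~\ref{theorem:irreducible}), and for Gaussian noise we characterize the lattices that are optimal among their linear images of the same energy. In Section~\ref{section:cubes} we return to finite codes and show that, for the same class of densities, the symmetry does not break for cubes of any dimension.

\section{Moving the walls of a Voronoi cell}
\label{section:walls}

In this section a \emph{radial measure} is any locally finite Borel measure invariant under the orthogonal group. No monotonicity is assumed.

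\begin{theorem}
\label{theorem:comparison}
For every radial measure $\mu$, every lattice $\Lambda$, and every invertible linear map $T$,
\begin{equation}
\label{equation:comparison}
\mu(V(T\Lambda))\le\mu\left\{x:\langle x,v\rangle\le\frac{|v|^2+|Tv|^2}{4}\ \text{ for all } v\in\Lambda\right\}.
\end{equation}
\end{theorem}

We prove this by letting the normals of the cell and its right-hand sides vary independently. Write $G[z]=\langle Gz,z\rangle$. For an invertible $B$ and a positive definite $G$ put
\[
K(B,G)=\left\{x:\langle x,Bz\rangle\le G[z]/2\ \text{ for all } z\in\Z^n\right\}.
\]
This set is bounded, symmetric about the origin, and has nonempty interior. It is enough to impose the inequalities with primitive $z$, and all sums over $z$ below run over primitive vectors. The right-hand sides grow quadratically, so one finite set of $z$ suffices for all $(B,G)$ in a compact set. Let $F_z$ be the face, possibly empty, on which the inequality with index $z$ is an equality.

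Assume for now that $\mu$ has a continuous density $\rho(|x|)$. For an orthogonal $U$ we have $K(UB,G)=UK(B,G)$. Hence the quantities
\[
Q(H,G)=\mu(K(B,G)),\qquad m_z(H,G)=\int_{F_z}\rho(|x|)\;dx
\]
depend on $B$ only through $H=B^TB$. Integrals over faces are always $(n-1)$-dimensional, so $m_z=0$ unless $F_z$ is a facet. Note that $K(B,B^TB)=V(B\Z^n)$, and therefore $Q(G,G)=p(G)$.

Distinct primitive vectors give distinct hyperplanes, which meet in sets of zero $(n-1)$-dimensional measure. Consequently the integrals over $F_z$ depend continuously on $(B,G)$, even when the combinatorial type changes. Along a smooth path the measure of $K(B,G)$ is continuously differentiable, and its derivative is, as usual, the integral over the facets of the density times the outer normal velocity.

The first lemma is the classical symmetry of the facets of a Voronoi cell.

\begin{lemma}
\label{lemma:symmetry}
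The face $F_z$ is symmetric about the point $\frac12B^{-T}Gz$.
\end{lemma}

\begin{proof}
For $x\in F_z$ and $u\in\Z^n$ we have
\begin{align*}
\langle B^{-T}Gz-x,Bu\rangle&=\langle Gz,u\rangle+\langle x,B(z-u)\rangle-\tfrac12G[z]\\
&\le\langle Gz,u\rangle+\tfrac12G[z-u]-\tfrac12G[z]=\tfrac12G[u],
\end{align*}
with equality for $u=z$.
\end{proof}

When $G=B^TB$, the center of a facet is the foot of the perpendicular from the origin, so turning the facet does not change the measure to first order. This is the observation made for the hexagon in~\cite[Lemma~4.3]{bkt}; it also underlies the derivative formula in~\cite{rsd}. When $G\ne B^TB$, the center moves away from the foot and turning does matter. We will choose a path along which its effect has a definite sign, by the next lemma.

\begin{lemma}
\label{lemma:anderson}
Let $Y$ be a convex body in a Euclidean space, symmetric about a point $c$, and let $g\ge0$ be continuous on $[0,+\infty)$. Then
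\[
\int_Y\langle c,y\rangle\, g(|y|)\;dy\ge0 .
\]
\end{lemma}

\begin{proof}
Anderson's theorem~\cite{anderson} states that if $Y_0=-Y_0$ is convex and $\psi\ge 0$ is an even integrable function with convex superlevel sets, then $\int_{Y_0}\psi(y+sc)\,dy$ is non-increasing in $s\ge0$. Take $Y_0=Y-c$ and choose $R>\max_Y|y|$. Put $\psi(y)=\int_{|y|}^Rrg(r)\,dr$ for $|y|\le R$ and $\psi(y)=0$ otherwise. Near $Y$ we have $\nabla\psi(y)=-g(|y|)\,y$, and it remains to differentiate at $s=1$.
\end{proof}

\begin{lemma}
\label{lemma:path}
Let $\mu$ be a radial measure with a continuous density, and let $H$ and $G$ be positive definite. Put $H_\tau=H+\tau(G-H)$ and $G_\tau=(H_\tau+G)/2$. Then
\begin{equation}
\label{equation:path}
p(G)\le Q\left(H,\frac{H+G}2\right)-\int_0^1\frac{1-\tau}{8}\sum_z\frac{(G[z]-H[z])^2}{H_\tau[z]^{3/2}}\,m_z(H_\tau,G_\tau)\;d\tau .
\end{equation}
\end{lemma}

\begin{proof}
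Let $f(\tau)=Q(H_\tau,G_\tau)$, so that $f(0)=Q(H,(H+G)/2)$ and $f(1)=p(G)$. Fix $\tau\in(0,1)$, choose $B$ with $B^TB=H_\tau$, and put
\[
S=B^{-T}(G-H)B^{-1},\qquad\lambda=\frac{1-\tau}2>0 .
\]
Then
\[
H_{\tau+\epsilon}=B^T(I+\epsilon S)B,\qquad
G_{\tau+\epsilon}=B^T\left(I+\left(\lambda+\tfrac\epsilon2\right)S\right)B .
\]
Writing $v=Bz$, we see that $f(\tau+\epsilon)$ is the measure of the polytope given by the inequalities
\[
\left\langle x,(I+\epsilon S)^{1/2}v\right\rangle\le\tfrac12|v|^2+\tfrac12\left(\lambda+\tfrac\epsilon2\right)S[v].
\]
At $\epsilon=0$ the outer normal velocity at a point $x\in F_z$ is $\left(\frac14S[v]-\frac12\langle x,Sv\rangle\right)/|v|$. Therefore
\begin{equation}
\label{equation:derivative}
f'(\tau)=-\sum_z\frac1{2|v|}\int_{F_z}\left\langle Sv,\,x-\frac v2\right\rangle\rho(|x|)\;dx .
\end{equation}

Consider one facet $F_z$. Put $e=v/|v|$ and split $Sv=\sigma e+b$, where $\sigma=S[v]/|v|$ and $b\perp e$. By Lemma~\ref{lemma:symmetry} the facet is symmetric about $\frac12v+\frac\lambda2Sv$. So it consists of the points
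\[
x=\frac v2+\frac{\lambda\sigma}2\,e+y,\qquad y\in Y,
\]
where $Y$ is a convex body in $e^\perp$ symmetric about $\lambda b/2$. For such points
\[
\left\langle Sv,\,x-\frac v2\right\rangle=\frac{\lambda\sigma^2}{2}+\langle b,y\rangle,
\]
and the density is a function of $|y|$ alone. Since $\lambda>0$, Lemma~\ref{lemma:anderson} shows that the term $\langle b,y\rangle$ has a non-negative integral against the density. Now \eqref{equation:derivative} gives
\[
f'(\tau)\le-\frac\lambda4\sum_z\frac{S[v]^2}{|v|^3}\,m_z(H_\tau,G_\tau).
\]
Here $S[v]=G[z]-H[z]$ and $|v|^2=H_\tau[z]$, and integration in $\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:comparison}]
Denote the two polytopes in \eqref{equation:comparison} by $V$ and $K$. Let $\Lambda=B\Z^n$, $H=B^TB$, and $G=B^TT^TTB$. Then $K=K(B,(H+G)/2)$, so Lemma~\ref{lemma:path} proves the theorem for continuous densities.

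For a general $\mu$, apply this case to the lattice $(1+\delta)\Lambda$, $\delta>0$, and to the convolution $\mu'$ of $\mu$ with a smooth radial probability density. If the support of the latter is small enough, then
\[
\mu(V)\le\mu'((1+\delta)V)\le\mu'((1+\delta)K)\le\mu((1+2\delta)K).
\]
It remains to let $\delta\to0$.
\end{proof}

\begin{corollary}
\label{corollary:hadamard}
Let $\mu$ be a radial measure and let $\Lambda$ be a lattice.

{\rm(a)} If $T$ is invertible and $|Tv|\le|v|$ for those $v\in\Lambda$ that define facets of $V(\Lambda)$, then $\mu(V(T\Lambda))\le\mu(V(\Lambda))$.

{\rm(b)} If $b_1,\ldots,b_n\in\Lambda$ are linearly independent, then
\[
\mu(V(\Lambda))\le\mu\left(\prod_{i=1}^n\left[-\frac{|b_i|}2,\frac{|b_i|}2\right]\right).
\]
\end{corollary}

\begin{proof}
In (a) the set on the right of \eqref{equation:comparison} is contained in $V(\Lambda)$. For (b), apply (a) to the rectangular lattice $\Lambda_0$ with basis $|b_i|e_i$ and to the map $T$ sending this basis to $b_1,\ldots,b_n$. Since $T\Lambda_0\subset\Lambda$, we have $V(\Lambda)\subset V(T\Lambda_0)$.
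\end{proof}

\begin{remark}
The inequality for the hexagon in~\cite{bkt} is the case $n=2$, $|b_1|=|b_2|$ of (b). One cannot get (b) by enclosing the cell in the planks $|\langle x,b_i\rangle|\le|b_i|^2/2$. By \v{S}id\'ak's inequality~\cite{sidak}, the Gaussian measure of their intersection is \emph{at least} that of the box.
\end{remark}

\section{Concavity in the Gram matrix}
\label{section:concavity}

For a fixed $B$ the inequalities defining $K(B,G)$ are linear in $(x,G)$. Hence for $0\le s\le1$
\begin{equation}
\label{equation:inclusion}
K(B,(1-s)G'+sG'')\supset(1-s)K(B,G')+sK(B,G''),
\end{equation}
and inequalities of Brunn--Minkowski type apply to the second argument of $Q$. We use two of them. If $\mu$ has a radial log-concave density and $K',K''$ are convex bodies symmetric about the origin, then
\begin{equation}
\label{equation:bm}
\mu((1-s)K'+sK'')^{1/n}\ge(1-s)\mu(K')^{1/n}+s\mu(K'')^{1/n}.
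\end{equation}
This is due to Eskenazis and Moschidis~\cite{em} in the Gaussian case and to Cordero-Erausquin and Rotem~\cite{cr} in general. For the uniform measure on a ball it follows at once from the classical Brunn--Minkowski inequality. The second is Ehrhard's inequality~\cite{ehrhard}: for a Gaussian $\mu$, \eqref{equation:bm} holds with $\Phi^{-1}(\mu(\cdot))$ in place of $\mu(\cdot)^{1/n}$.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
For any continuous radial density, Lemma~\ref{lemma:path} gives
\begin{equation}
\label{equation:minimum}
p(G)=\min_HQ\left(H,\frac{H+G}2\right),
\end{equation}
the minimum being attained at $H=G$. In the Gaussian case \eqref{equation:inclusion} and Ehrhard's inequality show that $\Phi^{-1}(p)$ is a minimum of concave functions, so it is concave. The same argument with \eqref{equation:bm} gives the exponent $1/n$. To double it we need the integral term in \eqref{equation:path}.

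Fix $H=B^TB$ and a symmetric matrix $D$. Put
\[
\phi(t)=p(H+tD),\qquad q(t)=Q(H,H+tD),
\]
and abbreviate $v=Bz$, $m_z=m_z(H,H)$. By \eqref{equation:minimum} we have $\phi(t)\le q(t/2)$, with equality at $t=0$. Both functions are differentiable, and in $q$ the facets move parallel to themselves. So for every continuous radial density
\begin{equation}
\label{equation:first}
\phi'(0)=\frac12q'(0)=\frac14\sum_z\frac{D[z]}{|v|}\,m_z .
\end{equation}

Now let $\mu$ be as in the theorem. We may assume that its density is continuous, since convolutions with narrow Gaussians are radial and log-concave and converge to $\mu$ in total variation. Log-concavity and symmetry make $\rho$ non-increasing. Put
\[
w_z=\frac{|v|\,m_z}{2p(H)},\qquad s_z=\frac{D[z]}{|v|^2},\qquad
\ell=\sum_zw_zs_z,\qquad a=\sum_zw_zs_z^2 .
\]
The pyramid over a facet $F_z$ with apex at the origin has height $|v|/2$. As $\rho$ is non-increasing, its measure is at least $|v|m_z/(2n)$. Hence $\sum_zw_z\le n$, and the Cauchy--Schwarz inequality gives
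\begin{equation}
\label{equation:cs}
\ell^2\le na .
\end{equation}

The function $q^{1/n}$ is concave by \eqref{equation:inclusion} and \eqref{equation:bm}, and $q'(0)=p(H)\ell$. Therefore $q(t/2)\le p(H)\left(1+\frac{t\ell}{2n}\right)^n$ for small $|t|$. For $G=H+tD$, the continuity of the functions $m_z$ shows that the integral in \eqref{equation:path} equals
\[
\frac{t^2}{16}\sum_z\frac{D[z]^2}{|v|^3}\,m_z+o(t^2)=p(H)\,\frac{at^2}{8}+o(t^2).
\]
We obtain
\begin{equation}
\label{equation:second}
\frac{\phi(t)}{\phi(0)}\le\left(1+\frac{t\ell}{2n}\right)^n-\frac{at^2}8+o(t^2),
\end{equation}
and then, by \eqref{equation:cs},
\[
\left(\frac{\phi(t)}{\phi(0)}\right)^{2/n}\le1+\frac{t\ell}n+\frac{\ell^2-na}{4n^2}\,t^2+o(t^2)\le1+\frac{t\ell}n+o(t^2).
\]
Since $H$ was arbitrary, the continuous function $g=\phi^{2/n}$ satisfies
\[
\limsup_{t\to0}\frac{g(t_0+t)+g(t_0-t)-2g(t_0)}{t^2}\le0
\]
at every point $t_0$ of its domain. So for $\epsilon>0$ the difference between $g(t)-\epsilon t^2$ and an affine function never has a local minimum. This means that $g(t)-\epsilon t^2$ lies above its chords. Letting $\epsilon\to0$, we conclude that $p^{2/n}$ is concave.

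If $p^\alpha$ is concave, then, being positive, it satisfies $p(tG)^\alpha\ge t\,p(G)^\alpha$ for $0<t<1$. On the other hand $p(tG)\le\rho(0)\,t^{n/2}\sqrt{\det G}$. This forces $\alpha\le2/n$.

Finally, let the density be positive, and hence continuous. We already know that $\log p$ is concave. Suppose it is affine on a segment with direction $D\ne0$, and let $H$ be an interior point of the segment. By \eqref{equation:second},
\[
\log\phi(t)\le\log\phi(0)+\frac{t\ell}2-\frac{at^2}8+o(t^2),
\]
so $a=0$. Thus $D[z]=0$ whenever $F_z$ is a facet. Formula \eqref{equation:first} for the Lebesgue measure now shows that the volume of the cell, $\sqrt{\det(H+tD)}$, has zero derivative at $t=0$. So the determinant is constant on the segment, contradicting the strict concavity of $\log\det$.
\end{proof}

\section{Lattice configurations with fixed energy}
\label{section:lattices}

The \emph{symmetry group} of $\Lambda$ is the finite group of orthogonal maps that preserve it. It acts irreducibly on $\R^n$ for $\Z^n$, for $A_n$, $D_n$, $E_6$, $E_7$, $E_8$ and their duals, and for the Leech lattice, among others; see~\cite{cs}.

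\begin{theorem}
\label{theorem:irreducible}
Let the noise have a radially non-increasing density, and let the symmetry group of $\Lambda$ act irreducibly on $\R^n$. Then
\[
p(T\Lambda)\le p(\Lambda)
\]
for every invertible $T$ with $\tr(T^TT)\le n$. If the density is everywhere positive, equality holds only for orthogonal $T$.
\end{theorem}

\begin{proof}
The noise is a mixture of uniform measures on balls centered at the origin, so consider one such measure first. For each symmetry $U$ we have $TU\Lambda=T\Lambda$. The average of the matrices $U^TT^TTU$ is symmetric and commutes with the group. Its eigenspaces are invariant, so it equals $c^2I$, where $c^2=\tr(T^TT)/n\le1$. Thus the Gram matrices of the bases $TUB$ of $T\Lambda$ average to the Gram matrix of $cB$. By Theorem~\ref{theorem:main},
\[
p(T\Lambda)\le p(c\Lambda)\le p(\Lambda).
\]
Integration over the radius gives the inequality.

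If the density is positive, the balls containing both cells have positive weight in the mixture. For these balls $p(T\Lambda)/p(\Lambda)=|\det T|$, which is less than $1$ unless $T$ is orthogonal.
\end{proof}

The lattice need not be good for this to hold. For instance, $\Z^2$ loses to the hexagonal lattice of the same covolume. In Gaussian noise the symmetry assumption can be replaced by an exact criterion.

\begin{theorem}
\label{theorem:criterion}
Let $\mu$ be the standard Gaussian measure, let $\Lambda$ be a lattice, and let $\Sigma$ be the covariance matrix of $\mu$ conditioned on $V(\Lambda)$. Then for every invertible $T$
\[
\left(\frac{p(T\Lambda)}{p(\Lambda)}\right)^{2/n}\le1+\frac1n\tr\left((I-\Sigma)(T^TT-I)\right).
\]
The lattice $\Lambda$ is optimal among its linear images of the same energy if and only if $\Sigma$ is scalar.
\end{theorem}

\begin{proof}
Let $\Lambda=B\Z^n$ and let $S$ be a symmetric matrix. By Lemma~\ref{lemma:symmetry}, the Gaussian center of mass of a facet $F_z$ of $V(\Lambda)$ is $v/2$, where $v=Bz$. The divergence theorem for the field $\rho(|x|)Sx$ gives
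\[
p(\Lambda)\tr((I-\Sigma)S)=\int_{V(\Lambda)}(\tr S-S[x])\;d\mu=\sum_z\frac{S[v]}{2|v|}\,m_z .
\]
By \eqref{equation:first} with $D=B^TSB$, the logarithmic derivative of $p(B^T(I+tS)B)$ at $t=0$ is $\frac12\tr((I-\Sigma)S)$. For $S=T^TT-I$ the asserted inequality says that the concave function $p^{2/n}$ lies below its tangent line.

If $\Sigma$ is scalar and $\tr(T^TT)=n$, the right-hand side equals $1$. Conversely, at an optimum the derivative vanishes for all traceless $S$, so $\Sigma$ is scalar.
\end{proof}

For a constellation of general shape the energy is $\tr(AG)$, where $A$ is the second moment matrix of its coordinate vectors. In this setting, too, the optimum keeps all the symmetry of the problem.

\begin{corollary}
Let the noise have a positive radial log-concave density, let $A$ be positive definite, and let $E>0$. Among the positive definite $G$ with $\tr(AG)=E$, the function $p$ has exactly one local maximum. It is global, and it satisfies $U^TGU=G$ for every $U\in GL_n(\Z)$ with $UAU^T=A$.
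\end{corollary}

\begin{proof}
The set is bounded and convex, and $p(G)\le\rho(0)\sqrt{\det G}$ tends to zero at its boundary. So a maximum exists, and by the strict concavity of $\log p$ there is no other local maximum. The substitution $G\mapsto U^TGU$ preserves both $p$ and the constraint.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{theorem:comparison}, Theorem~\ref{theorem:irreducible} does not hold for all radial measures. Let $\mu$ be uniform on the circle of radius $1/\sqrt3$ and let $T=\diag\left(\sqrt{4/3},\sqrt{2/3}\right)$. Then $p(\Z^2)=1/3$, while $p(T\Z^2)=1/2$.
\end{remark}

\begin{remark}
Nor does it extend from lattices to periodic sets, because Steiner's example can be repeated periodically. For a standard Gaussian vector $\xi$ we have
\[
P(\epsilon C)=1+\epsilon\,\mathbb E\max_{v\in C}\langle\xi,v\rangle+o(\epsilon).
\]
For $C=\{\pm e_1,\ldots,\pm e_n\}$ the expectation is at most $\sqrt{2\ln(2n)}$. For the image of $C$ under $\diag(\sqrt n,0,\ldots,0)$ it is $\sqrt{2n/\pi}$, which is larger when $n=10$. By continuity $P(\epsilon TC)>P(\epsilon C)$ for some $\epsilon>0$ and some invertible $T$ with $\tr(T^TT)=n$. For large $k$ the same $T$ increases the average probability of correct decoding of the set $\epsilon C+k\Z^n$, although this set has all the symmetries of the cube.
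\end{remark}

\section{Cubic configurations with fixed energy}
\label{section:cubes}

Antipodal codes of four points are exactly the linear images of the square. So the case $n=k=2$ of the next theorem, with Gaussian noise, is~\cite[Theorem~4.1]{bkt}. That theorem does extend to higher dimensions, provided the square is regarded as a cube and not as a cross-polytope.

\begin{theorem}
\label{theorem:cube}
Let the noise have a radially non-increasing density. Let $C$ be the grid $\{1,\ldots,k\}^n$, $k\ge2$, translated so that its center is the origin. Then $P(TC)\le P(C)$ for every linear map $T\colon\R^n\to\R^n$ with $\tr(T^TT)\le n$.
\end{theorem}

\begin{proof}
By continuity we may take $T$ invertible. As before it suffices to treat the noise uniform on a ball of radius $r$. Then $P$ is proportional to the volume of the union of the balls of radius $r$ about the points of the code. Csik\'os's formula~\cite{csikos} states that, under a smooth motion of distinct centers, the derivative of this volume is
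\[
\sum_{\{u,v\}}\vol_{n-1}(W_{uv})\,\frac d{dt}|u-v|,
\]
where $W_{uv}$ is the intersection of the Voronoi regions of $u$ and $v$ with the union of the balls.

We first make the edges of the grid orthogonal. Let $G=T^TT$, let $\Delta$ be its diagonal part, and put $G_t=\Delta+t(G-\Delta)$ and $T_t=G_t^{1/2}$ for $0\le t\le1$. Let $t>0$ and $u,v\in C$, and suppose that the Voronoi regions of $T_tu$ and $T_tv$ in $T_tC$ share a point $x$. Put $d=u-v$. Exchanging the $i$th coordinates of $u$ and $v$ produces the points $u-d_ie_i$ and $v+d_ie_i$ of $C$, whose images are no closer to $x$. Hence
\begin{align*}
0&\le|x-T_t(u-d_ie_i)|^2+|x-T_t(v+d_ie_i)|^2-|x-T_tu|^2-|x-T_tv|^2\\
&=-2t\sum_{j\ne i}G_{ij}d_id_j .
\end{align*}
Summing over $i$, we get $\frac d{dt}|T_td|^2=(G-\Delta)[d]\le0$. So every term in Csik\'os's formula is non-positive, and $P(TC)\le P(\Delta^{1/2}C)$.

It remains to equalize the entries of $\Delta=\diag(s_1,\ldots,s_n)$. Following~\cite{bkt}, translate each Voronoi region of $\Delta^{1/2}C$ so that its code point goes to the origin. The translated regions cover almost every $x$ exactly
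\[
\prod_{i=1}^n\bigl(1+(k-1)\chi_i(x)\bigr)
\]
times, where $\chi_i$ is the indicator of the plank $|x_i|\le\sqrt{s_i}/2$. The value $P(\Delta^{1/2}C)$ is the integral of this product against $\mu$.

Fix all coordinates of $x$ except $x_i$ and $x_j$, which then range over a disc. The integral over this disc is a non-negative combination of a constant and of the areas cut from the disc by two planks and by their intersection, a rectangle. By Theorem~\ref{theorem:main} in dimension two, where the exponent is $1$, the area for the rectangle is concave in $(s_i,s_j)$. The same holds for each plank, since inside the disc it coincides with a long rectangle.

Thus $P$ is concave and symmetric in each pair $(s_i,s_j)$, and replacing both numbers by their mean does not decrease it. Repeating this with the largest and the smallest entry, we converge to $s_1=\dots=s_n=\tr(G)/n\le1$. Since $P$ is non-decreasing in every $s_i$, the proof is complete.
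\end{proof}

\end{document}
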